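\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\rms}[1]{\|#1\|_{\mathbb{L}^2}}

\begin{document}

\begin{center}
{\bf\LARGE A short proof of the convergence guarantee\\[3pt] for multiscale experience replay}

\vspace*{.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short, self-contained proof of the mean-square guarantee of Nakul, Li and Pananjady for multiscale experience replay (MER), an algorithm for stochastic variational inequalities with Markovian data. Where the usual analysis uses a delayed iterate, we use the conditional expectation of the current iterate given the distant past. Orthogonality then yields a one-step scalar recursion, with constants small enough to recover those of the original theorem. That theorem, as printed, is false in two corner regimes. We give a counterexample in each, and prove the theorem with two amendments that have no effect outside these regimes.
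\end{abstract}

\section{Introduction}

Many problems in optimization, game theory and reinforcement learning can be written as variational inequalities (VIs). For a closed convex set $X\subseteq\RR^n$ and a map $F:X\to\RR^n$, a solution of the VI is a point $x^*\in X$ with $\langle F(x^*),x-x^*\rangle\ge0$ for every $x\in X$. We study the case where a solution exists, $F$ is $L$-Lipschitz in the Euclidean norm, and for some $\mu>0$,
\begin{equation}\label{eq:monotone}
\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2\quad\text{for all }x\in X.
\end{equation}
The operator is observed through samples $\widetilde F(x,\xi_t)$, where $(\xi_t)_{t\ge1}$ is a Markov chain with stationary law $\pi$ and $F(x)=\EE_{\xi\sim\pi}\widetilde F(x,\xi)$.

\citet{nakul} proposed MER for this problem. It passes over a buffer of stored samples with successively shorter strides, and it does not need to know the mixing time. Their main result, Theorem~1, bounds the mean-square error at the end of each pass. This paper gives a simpler proof of that result.

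\subsection{Analyses with dependent data}

The difficulty is that the iterate $x_t$ is correlated with the sample that updates it. A classical remedy is to replace $x_t$ by a delayed iterate $x_{t-m}$, with $m$ large enough for the chain to mix \citep{bertsekas,duchi,bhandari}. Another goes through the Poisson equation \citep[see, e.g.,][]{haque}. The survey of \citet{survey} gives further background.

A delay brings past errors into the recursion, and existing proofs remove them in three ways. \citet{nakul} follow the scheme of \citet[Section~3.1]{kotsalis}: they sum the recursions with geometric weights and compare the coefficients of each error over four ranges of time. Their proof takes three lemmas, two claims and a proposition, and it is the only proof of their theorem that we know.

\citet{srikant}, and \citet{chen} in the nonlinear case, bound the movement over $m$ steps by a Gr\"onwall argument and convert delayed errors into current ones. This gives a one-step recursion after an initial period. \citet{mitra} simplifies that analysis by first proving, by induction, that the error stays bounded. The price is a stochastic error that grows with the initial distance, which the MER guarantee does not allow. These three works treat unconstrained problems in which $\widetilde F(x^*,\cdot)$ is bounded. Here $F(x^*)$ may be nonzero, and only a second moment is assumed.

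\subsection{Contributions and organization}

\begin{enumerate}
\item We derive the MER guarantee from one proposition with a one-page proof. The outline is that of \citet{srikant}, and two changes shorten it. First, we replace the delayed iterate by $y=\EE[x_t\mid\text{the samples preceding step }t-m]$. By Pythagoras' theorem, the mean-square errors of $y$ and $x_t$ differ by exactly $\EE\|x_t-y\|^2$, so there is no delayed error to convert. Second, we measure movement in $\mathbb{L}^2$, where one self-bounding inequality handles both the delay and the initial period. The proof needs no weighted sums, Gr\"onwall estimate or preliminary stability theorem.
\item We show that the printed statement fails in two corner regimes, and we repair it there. Elsewhere we prove it with the same hypotheses and constants.
\end{enumerate}
Conditional expectations given the distant past are a standard tool for dependent sequences \citep[e.g.,][]{mcleish}, although we have not seen one used in place of the delayed iterate.

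Section~\ref{sec:mer} recalls the algorithm, and Section~\ref{sec:results} states the assumptions and results. All proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:discussion} records a further consequence and a remaining question.

\section{Multiscale experience replay}\label{sec:mer}

MER keeps $B$ samples in chronological order, starting from $\xi_1,\dots,\xi_B$. Epoch $k$ has $T_k=2^k$ steps and an integer replay gap $\tau_k=B/2^k$. It starts at a point $x_1^{(k)}\in X$ chosen independently of the samples. Step $t$ reads the sample in position $t\tau_k$, say $\xi_{n_t}$, and sets
\begin{equation}\label{eq:update}
x_{t+1}^{(k)}=\Pi_X\big(x_t^{(k)}-\eta_k\widetilde F(x_t^{(k)},\xi_{n_t})\big),
\end{equation}
where $\Pi_X$ is the Euclidean projection onto $X$.

With a static buffer, $n_t=t\tau_k$. In the online version, the sample just read is deleted and the next sample of the chain is appended, which only widens the gaps. In both versions the indices are deterministic and, with $n_0=0$,
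\begin{equation}\label{eq:gap}
n_t-n_{t-1}\ge\tau_k\quad\text{for }1\le t\le T_k.
\end{equation}
We use nothing else about the buffer.

\section{Theoretical results}\label{sec:results}

\subsection{Assumptions and shorthand notation}

The assumptions are those of \citet{nakul}, with $\rho\in(0,1)$ the larger of their two mixing parameters. Let $\cF_s=\sigma(\xi_1,\dots,\xi_s)$, and denote the conditional bias by
\[
b_{s,t}(x)=\EE[\widetilde F(x,\xi_t)\mid\cF_s]-F(x).
\]
The inequalities below are required for all $x,y\in X$ and all integers $0\le s<t$, almost surely.

\begin{assumption}\label{a:ball}
The solution and all initial points $x_1^{(k)}$ have norm at most $D/2$.
\end{assumption}
\begin{assumption}\label{a:lip}
For every $\xi$, the map $\widetilde F(\cdot,\xi)$ is $\widetilde L_1$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a:var}
$\EE\big[\|\widetilde F(x,\xi_t)-\EE[\widetilde F(x,\xi_t)\mid\cF_s]\|^2\mid\cF_s\big]\le\frac{\sigma^2}{2}+\frac{\zeta^2}{2}\|x-x^*\|^2$.
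\end{assumption}
\begin{assumption}\label{a:bias}
$\|b_{s,t}(x^*)\|\le C_M\,\rho^{t-s-1}$.
\end{assumption}
\begin{assumption}\label{a:diff}
$\|b_{s,t}(x)-b_{s,t}(y)\|\le C_B\,\rho^{t-s-1}\|x-y\|$.
\end{assumption}

We keep their notation,
\begin{gather*}
\bar L=L+\widetilde L_1,\qquad C=\frac{C_M}{40}+C_B,\qquad
\tau_M=\frac{\log(18C/\mu)}{\log(1/\rho)},\qquad \alpha_k=\frac{\tau_M}{\tau_k},\\
M=\max\Big\{2+\frac{4C}{\mu},\frac{40C_M}{\mu}\Big\},\qquad
p_k=1+\frac{1}{\log T_k}\log\frac{\mu^2M\max\{1,D^2\}}{3(6\sigma^2+4\|F(x^*)\|^2)},
\end{gather*}
and add the abbreviations
\[
\Lambda=\zeta^2+16\bar L^2,\qquad V_k=6\sigma^2+25C_M^2\rho^{2(\tau_k-1)}+4\|F(x^*)\|^2.
\]
The original statement presupposes positive step sizes and a well-defined logarithm in its buffer condition. This means $p_1>0$ and $\tau_M>0$, which we assume throughout. Since $p_k-1=(p_1-1)/k$, every $p_k$ is then positive.

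\subsection{Convergence guarantee for MER}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:ball}--\ref{a:diff}, fix an epoch $k$ and let $\bar p=\max\{p_1,p_k\}$. Suppose that
\begin{equation}\label{eq:buffer}
B\ge a\log a,\quad\text{where }a=\frac{32\,\bar p\,\tau_M\Lambda}{3\mu^2},
\end{equation}
and that the step size is
\begin{equation}\label{eq:step}
\eta_k=\min\Big\{\frac{3\mu}{16\Lambda},\ \frac{p_k\log T_k}{\mu T_k}\Big\}.
\end{equation}
Set $\bar\alpha=\alpha_k$ if the second entry attains this minimum, and $\bar\alpha=\max\{\alpha_k,1/3\}$ otherwise. Then
\begin{align}
\EE\|x_{T_k+1}^{(k)}-x^*\|^2
&\le M\Big(1+\frac{3\mu^2}{8(\bar\alpha+1)\Lambda}\Big)^{-T_k}(D^2+1)
+\frac{20C_M\rho^{\tau_M+\tau_k-1}}{\mu}\Big(1+\frac{3}{128(\alpha_k+1)}\Big)\nonumber\\
&\qquad+\frac{3(2+p_k\log T_k)}{\mu^2T_k}(\alpha_k+1)V_k.\label{eq:main}
\end{align}
If the constant $3/16$ in Eq.~\eqref{eq:step} is replaced by $1/4$, then Ineq.~\eqref{eq:main} holds with $\bar\alpha=\alpha_k$ in all cases.
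\end{theorem}

The proof is in Sections~\ref{sec:prelim}--\ref{sec:pf-prop}.

Theorem~1 of \citet{nakul} is Ineq.~\eqref{eq:main} with $\bar p=p_1$ and $\bar\alpha=\alpha_k$ throughout. The first amendment acts only when $p_1<1$. The second acts only when $\alpha_k<1/3$ and the step size is at its cap. It then changes the rate constant in the first term by a factor of at most $4/3$.

Neither amendment gives up anything that the original argument establishes. The proof of their Claim~1 uses $p_k\le p_1$, in which case $\bar p=p_1$. Their Section~7.2.1 reaches the factor $(1+\eta_k\mu)^{-T_k}$, which at the cap corresponds to $\bar\alpha=1$. It passes to the printed rate by using an upper bound on $\eta_k$ where a lower bound is needed.

\subsection{Necessity of the amendments}

\begin{proposition}\label{prop:counter}
With the step size~\eqref{eq:step}, Theorem~\ref{thm:main} becomes false if (a) $\bar\alpha$ is replaced by $\alpha_k$, or (b) $\bar p$ is replaced by $p_1$.
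\end{proposition}

Both counterexamples are linear. They are given in Section~\ref{sec:pf-counter} and play no part in the proof of Theorem~\ref{thm:main}.

\section{Proofs}\label{sec:proofs}

Fix an epoch and drop the index $k$ from $x_t^{(k)},T_k,\tau_k,\eta_k,\alpha_k$ and $V_k$. By conditioning on the initial point, we may take $x_1$ to be deterministic, with $\|x_1-x^*\|\le D$.

\subsection{Preliminary observations}\label{sec:prelim}

Write $G_t=\widetilde F(\cdot,\xi_{n_t})$ and $\cG_t=\cF_{n_{t-1}}$, so that $x_t$ is $\cG_t$-measurable. Both $F$ and $G_t$ are $\bar L$-Lipschitz. With $\rms{Y}=(\EE\|Y\|^2)^{1/2}$, define
\[
r_t=\rms{x_t-x^*},\qquad
v=\Big(\frac{\sigma^2}{2}+\big(\|F(x^*)\|+C_M\rho^{\tau-1}\big)^2\Big)^{1/2},\qquad
g_t=\bar Lr_t+v.
\]
Assumptions~\ref{a:var} and~\ref{a:bias} bound the variance and the mean of $G_t(x^*)$ given $\cG_t$, and show that $\rms{G_t(x^*)}\le v$. Since $\Pi_X$ is nonexpansive,
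\begin{equation}\label{eq:size}
\rms{G_t(x_t)}\le g_t\qquad\text{and}\qquad\rms{x_{t+1}-x_t}\le\eta g_t.
\end{equation}
In particular, every $r_t$ is finite.

Next, fix an integer lag $m\ge\alpha$ and put $\varepsilon=\rho^{(m+1)\tau-1}$. Then $m\ge1$ and $C\varepsilon\le C\rho^{\tau_M}=\mu/18$. Let $m<t\le T$, let $y\in X$ be square integrable and $\cG_{t-m}$-measurable, and put $u=\|y-x^*\|$. The bias bounds apply at the random point $y$, by approximation with simple functions and Lipschitz continuity. Ineqs.~\eqref{eq:monotone} and~\eqref{eq:gap} and Assumptions~\ref{a:bias} and~\ref{a:diff} therefore give
\begin{equation}\label{eq:mix}
\EE\big[\langle G_t(y),y-x^*\rangle\mid\cG_{t-m}\big]
\ge\mu u^2-\varepsilon(C_Bu^2+C_Mu)
\ge\tfrac{17}{18}\mu u^2-10C_M\varepsilon.
\end{equation}
The last step uses $u\le u^2/40+10$, as in \citet{nakul}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf-thm}

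The theorem follows by substituting its parameters into the next bound, which is proved in Section~\ref{sec:pf-prop}.

\begin{proposition}\label{prop:core}
Under Assumptions~\ref{a:ball}--\ref{a:diff}, let the integer $m\ge\alpha$ and the step size $\eta>0$ satisfy $h:=m\eta\le\mu/(36\bar L^2)$. Then
\begin{equation}\label{eq:core}
r_{T+1}^2\le\frac{20}{9}\,e^{-3\eta\mu T/2}D^2+\frac{14C_M\varepsilon}{\mu}+\frac{10hv^2}{\mu}.
\end{equation}
\end{proposition}

Take $m=\lceil\alpha\rceil$. Since $\Lambda\ge16\bar L^2$, the proposition applies once we show $h\le3\mu/(8\Lambda)$. If $m=1$, this follows from the cap on $\eta$, with either constant. Otherwise $m\le2\alpha=2\tau_MT/B$. Condition~\eqref{eq:buffer} gives $\log B=\log a+\log(B/a)\le2B/a$, and so
\[
h\le\frac{2\tau_M\,\bar p\log B}{\mu B}\le\frac{4\tau_M\,\bar p}{\mu a}=\frac{3\mu}{8\Lambda}.
\]

We now compare Ineqs.~\eqref{eq:core} and~\eqref{eq:main}. The middle terms compare directly, because $\varepsilon\le\rho^{\tau_M+\tau-1}$. For the last term, the inequality $(z+w)^2\le\frac65z^2+6w^2$ gives $10v^2\le3V$. Together with $m\le\alpha+1$, this yields
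\[
\frac{10hv^2}{\mu}\le\frac{3p_k\log T}{\mu^2T}(\alpha+1)V.
\]
For the first term, $\tau_M>0$ means $C>\mu/18$, so $M\ge20/9$. If $\eta=p_k\log T/(\mu T)$, the term is at most $MD^2T^{-p_k}\le3V/(\mu^2T)$ by the definition of $p_k$. This is covered by the summand $2$ in the last term of Ineq.~\eqref{eq:main}. Otherwise $\eta=3\mu/(16\Lambda)$ and $\bar\alpha\ge1/3$, so
\[
\tfrac32\eta\mu\ge\frac{3\mu^2}{8(\bar\alpha+1)\Lambda}.
\]
For the alternative cap $\eta=\mu/(4\Lambda)$, the same inequality holds for every $\bar\alpha\ge0$. In both cases the bound $e^{-zT}\le(1+z)^{-T}$ for $z\ge0$ completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:core}}\label{sec:pf-prop}

We may assume $h\mu\le1/4$. Indeed, otherwise $\bar L\le\mu/3$, and every $x\in X$ satisfies
\[
\mu\|x-x^*\|\le\|F(x)\|\le v+\tfrac{\mu}{3}\|x-x^*\|.
\]
Then $\|x-x^*\|^2\le9v^2/(4\mu^2)\le9hv^2/\mu$ on all of $X$, and Ineq.~\eqref{eq:core} is immediate. From $(h\bar L)^2\le h\mu/36$ we now also have $h\bar L\le1/12$.

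\paragraph{Bounding the movement.}
Let $S_t$ be the maximum of $\rms{x_s-x_t}$ over $1\le s\le T+1$ with $|s-t|\le m$. For these $s$ we have $g_s\le g_t+\bar LS_t$. Adding at most $m$ increments from Ineq.~\eqref{eq:size} gives $S_t\le h(g_t+\bar LS_t)$, and hence
\begin{equation}\label{eq:move}
S_t\le\tfrac{12}{11}hg_t.
\end{equation}

\paragraph{Deriving the recursion.}
For $m<t\le T$, set
\[
y=\EE[x_t\mid\cG_{t-m}]\qquad\text{and}\qquad d=\rms{x_t-y}.
\]
Since $X$ is closed and convex, $y\in X$. Moreover, $y$ is the orthogonal projection of $x_t$ onto the $\cG_{t-m}$-measurable vectors in $\mathbb{L}^2$, a subspace that contains both $x_{t-m}$ and $x^*$. Therefore
\[
d\le S_t\qquad\text{and}\qquad\rms{y-x^*}^2=r_t^2-d^2.
\]
It follows that
\begin{align*}
\EE\langle G_t(x_t),x_t-x^*\rangle
&=\EE\langle G_t(y),y-x^*\rangle+\EE\langle G_t(x_t)-G_t(y),y-x^*\rangle+\EE\langle G_t(x_t),x_t-y\rangle\\
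&\overset{\rm(i)}{\ge}\tfrac{17}{18}\mu(r_t^2-d^2)-10C_M\varepsilon-\bar Ldr_t-g_td\\
&\overset{\rm(ii)}{\ge}\tfrac{17}{18}\mu r_t^2-10C_M\varepsilon-\tfrac52hg_t^2.
\end{align*}
Step (i) uses Ineq.~\eqref{eq:mix} for the first term and Cauchy--Schwarz for the other two. Step (ii) uses $\bar Lr_t\le g_t$ and $d(\mu d+2g_t)\le\frac{12}{11}\big(\frac{3}{11}+2\big)hg_t^2\le\frac52hg_t^2$, which comes from Ineq.~\eqref{eq:move} and $h\mu\le1/4$.

Since $\Pi_X$ is nonexpansive and $\eta\le h$, we obtain
\begin{align}
r_{t+1}^2&\le r_t^2-2\eta\,\EE\langle G_t(x_t),x_t-x^*\rangle+\eta^2g_t^2\nonumber\\
&\le\big(1-\tfrac{17}{9}\eta\mu\big)r_t^2+20\eta C_M\varepsilon+6\eta hg_t^2\nonumber\\
&\le\big(1-\tfrac32\eta\mu\big)r_t^2+20\eta C_M\varepsilon+12\eta hv^2.\label{eq:rec}
\end{align}
The last line uses $g_t^2\le2\bar L^2r_t^2+2v^2$ and $12h\bar L^2\le\mu/3$.

\paragraph{Solving the recursion.}
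Let $t_0=\min\{m,T\}+1$. Ineq.~\eqref{eq:move} at $t=1$ gives $r_{t_0}\le r_1+S_1\le\frac{12}{11}(D+hv)$, so
\[
r_{t_0}^2\le\tfrac65\big(\tfrac54D^2+5h^2v^2\big)\le\tfrac32\big(D^2+hv^2/\mu\big).
\]
Apply Ineq.~\eqref{eq:rec} for $t_0\le t\le T$. There are at least $T-m$ such steps, and $m\eta\mu\le1/4$. The product of their contraction factors is thus at most $\min\{1,e^{3/8}e^{-3\eta\mu T/2}\}$. Summing the geometric series gives
\[
r_{T+1}^2\le\tfrac32e^{3/8}e^{-3\eta\mu T/2}D^2+\frac{40C_M\varepsilon}{3\mu}+\Big(\frac32+8\Big)\frac{hv^2}{\mu}.
\]
Since $\frac32e^{3/8}<\frac{20}{9}$, this proves Ineq.~\eqref{eq:core}.\qed

\subsection{Proof of Proposition~\ref{prop:counter}}\label{sec:pf-counter}

In both examples $B$ is a power of two, $x^*=0$, $\|x_1\|=1$, $D=2$, $\mu=C_M=1$ and $M=40$.

\paragraph{Part (a).}
On $X=\RR^2$, take the noiseless operator
\[
\widetilde F(x,\xi)=F(x)=\begin{pmatrix}1&-2\\2&1\end{pmatrix}x.
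\]
The assumptions hold with $L=\widetilde L_1=\sqrt5$, $\zeta=C_B=1$, $\rho=1/2$ and any $\sigma>0$. With $\eta=3/(16\Lambda)$, the error is exactly $r_{T+1}^2=(1-2\eta+5\eta^2)^T$. Because $(1-2\eta+5\eta^2)(1+2\eta)=1+\eta^2+10\eta^3>1$, we can fix $T=2^k$ so large that
\[
\Delta:=(1-2\eta+5\eta^2)^T-200(1+2\eta)^{-T}>0.
\]
As $\sigma\to0$, both $p_1$ and $p_k$ grow like $\log(1/\sigma)$. We can therefore fix $\sigma$ so small that $p_1\ge1$, Eq.~\eqref{eq:step} selects this $\eta$, and $18\sigma^2(2+p_k\log T)/T<\Delta$.

Now let $B\to\infty$. Condition~\eqref{eq:buffer} eventually holds, while $\tau\to\infty$ and $\alpha\to0$. The right side of Ineq.~\eqref{eq:main} with $\bar\alpha=\alpha$ tends to
\[
200(1+2\eta)^{-T}+18\sigma^2(2+p_k\log T)/T,
\]
which is smaller than $r_{T+1}^2$.

\paragraph{Part (b).}
Let $(\xi_t)$ be the stationary chain on $\{-1,1\}$ that changes sign with probability $1/(2B)$ at each step. On $X=\RR$, take $\widetilde F(x,\xi)=(1+2\xi)x$, so that $F(x)=x$. The assumptions hold with $L=1$, $\widetilde L_1=3$, $\zeta^2=8$, $C_B=2$, $\rho=1-1/B$ and any $\sigma>0$. In particular, $\tau_M=O(B)$ as $B\to\infty$.

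Choose $\sigma$ so that $160/(18\sigma^2)=2^{1/B-1}$. Then $\sigma=O(1)$ and $p_1=1/B$. Hence $p_1\tau_M=O(1)$, and condition~\eqref{eq:buffer} with $p_1$ in place of $\bar p$ holds for large $B$. In the last epoch, $T=B$ and $\eta=(\log(B/2)+o(1))/B$, and the right side of Ineq.~\eqref{eq:main} is $O(\log B)$.

With either kind of buffer, this epoch reads only samples among $\xi_1,\dots,\xi_{3B}$. They all equal $-1$ with probability at least $\frac12(1-\frac{1}{2B})^{3B}\ge\frac1{16}$. On that event, $|x_{T+1}|=(1+\eta)^B=(\frac12+o(1))B$. The mean-square error is therefore at least of order $B^2$.\qed

\section{Discussion}\label{sec:discussion}

The proof uses Assumption~\ref{a:var} only at $x^*$, and it uses the dependence structure of the samples only through Ineqs.~\eqref{eq:size} and~\eqref{eq:mix}. It also leaves the lag $m$ free, which can improve the guarantee without changing the algorithm. For instance, when $\tau_k=1$ the middle term of Ineq.~\eqref{eq:main} is at least $10C_M/(9C)$, however large the buffer. Fix the problem parameters and take instead $m=\lceil\tau_M+\log B/\log(1/\rho)\rceil$. Then $\varepsilon\le1/B$ and $h=O(\log^2B/B)$, so for large $B$ Proposition~\ref{prop:core} bounds the whole error of the last epoch by $O(\log^2B/B)$.

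We have not optimized the threshold $1/3$ in Theorem~\ref{thm:main}. Proposition~\ref{prop:counter} shows that it cannot be removed, and its smallest valid value remains open. The second theorem of \citet{nakul}, which compares MER with independent sampling, rests on different assumptions and is not treated here.

\end{document}
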